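# The Limits of Coherent Dense Subspace Cluster Detection in Multi-attributed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A coherent dense subspace cluster is a set of nodes that is densely connected and nearly constant on an unknown subset of attributes. Chen, Zhou, Alim and Zhao search for such clusters with `SG-Pursuit`, but their guarantees do not cover this task. We ask how small a cluster *any* efficient method can find.

Suppose there are $n$ nodes and $p$ attributes, and the cluster has about $n^\beta$ nodes and $s\approx\tau\log n$ coherent attributes. Under the hypergraphic planted clique hypothesis, no polynomial-time algorithm succeeds below
$$\beta^*=\max_{1\le a\le2}(1-1/a)(1-\tau D_a),$$
where $D_a$ is the Rényi divergence of a coherent entry from a background entry. We give an algorithm that succeeds above $\beta^*$ and takes polynomial time when $s^2=\Omega(p\log n)$. With more irrelevant attributes, the exponent jumps to $1/2$, its value for the network alone. We prove this by reduction when $s^2\le pn^{-\varepsilon}$, and for low-degree tests whenever $s^2=o(p\log n)$.

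## 1 Introduction

In a multi-attributed network, both the edges and the attributes carry evidence about a cluster. Subspace cluster methods use the two together while also selecting the relevant attributes. `GAMer` [2] and `FocusCO` [3] do this for **coherent dense subspace clusters**, and `SG-Pursuit` [1] treats the task as one of its two main applications. Its analysis requires restricted strong concavity. Its authors note that the coherence score lacks this property, and they support this application by experiments.

The relevant theory falls into two categories. Work on **planted subgraphs and submatrices** finds dense subgraphs of size about $\sqrt n$ [4–6] and gives conditional lower bounds [7–9]. Work on **node-level evidence** gives detection boundaries for sparse mixtures [10–12], and analyzes information limits and belief propagation for a community with side information [13].

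This leaves two questions. 1) **How much can attributes help an efficient algorithm?** Attributes give nodes very different posterior probabilities of membership, whereas the standard hard instances treat all nodes alike. 2) **What does feature selection cost?** An attribute is useful only if it can be found among the irrelevant ones.

**Table 1: Comparison of related work.**

| | Network | Attributes | Unknown subspace | Hardness by reduction |
|---|:-:|:-:|:-:|:-:|
| Subspace cluster methods [1–3] | ✓ | ✓ | ✓ | no recovery threshold |
| Planted dense subgraph [7] | ✓ | | | ✓ |
| Submatrix detection [8, 9] | | ✓ | ✓ | ✓ |
| Side information [13] | ✓ | ✓ | | |
| This paper | ✓ | ✓ | ✓ | ✓ |

Our contributions are the following.

- **An exact exponent.** When $s^2=\Omega(p\log n)$, the smallest efficiently recoverable cluster has size $n^{\beta^*+o(1)}$, assuming hypergraphic planted clique. The lower bound covers `SG-Pursuit` with any polynomial-time score, projections and initialization.
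- **A threshold for feature selection.** When $s^2\le pn^{-\varepsilon}$, the exponent is $1/2$ however small the fixed coherent variance is. A low-degree bound locates the jump at $s^2\asymp p\log n$.
- **A generic reduction.** Planted clique recovery stays hard when vertices are planted independently with arbitrary known probabilities $\pi_i$, provided $\sum_i\pi_i^2\le n^{-\varepsilon}$.

Section 2 presents the model, the algorithm and the theorems. Section 3 gives applications, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Method `Seed-Scan`

### 2.1 Problem Formulation

Fix constants $0<\beta<1$, $0<q_0<q_1\le1$ and $0<\sigma<1$. Fix also a samplable distribution on an interval $[-M,M]$ with second moment $m$. Let $k=n^\beta$. Let $1\le s\le p\le n^{O(1)}$ be efficiently computable from $n$, with $s/\log n\to\tau\in[0,\infty]$. The data are generated as follows.

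- Each node joins the cluster $S$ with probability $\rho=k/n$. Each attribute joins the subspace $R$ with probability $s/p$. The means $\mu_1,\dots,\mu_p$ are drawn from the fixed distribution. All these choices are independent.
- The edges $A_{ij}$ are independent, with probability $q_1$ inside $S$ and $q_0$ elsewhere.
- The entries $w_{ij}$ of $W\in\mathbb R^{n\times p}$ are independent, with law $\mathcal N(\mu_j,\sigma^2)$ on $S\times R$ and $\mathcal N(0,1)$ elsewhere.

The task is to recover $(S,R)$ from $(A,W)$. Logarithms are natural, and "whp" means with probability $1-o(1)$. Algorithms may be randomized and may use real arithmetic and Gaussian samples.

Two quantities govern the problem:
$$\beta^*=\max_{1\le a\le2}\Big(1-\frac1a\Big)(1-\tau D_a),\qquad \Gamma=\log\Big(e+\frac{p\log n}{s^2}\Big).$$
We set $\beta^*=0$ if $\tau=\infty$. Here $D_a$ is the order-$a$ Rényi divergence of $\mathcal N(\sqrt m,\sigma^2)$ from $\mathcal N(0,1)$:
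$$D_a=\log\frac1\sigma-\frac{\log v_a}{2(a-1)}+\frac{am}{2v_a},\qquad v_a=a+(1-a)\sigma^2.$$
The values $D_1$ and $D_\infty$ are defined as limits.

The likelihood ratio of any planted edge or entry against its background law is at most the constant
$$\chi=\max\big\{1/q_0,\ \sigma^{-1}e^{M^2/(2-2\sigma^2)}\big\}.\tag{1}$$

**Remark 1.** This is the attribute model behind the coherence score and the experiments of [1], which use $\sigma^2=0.001$, $q_0=0.1$ and $q_1=0.35$. Those experiments also contain incoherent dense clusters. We plant a single cluster.

### 2.2 Growing and Selecting Seeds

**Definition 2.1.** A nonempty node set $U$ is a *seed* if $|U\cap S|\ge\sqrt{|U|}\log n$.

This is a weak requirement. By the AM–GM inequality, a set that is not a seed has F-measure
$$\frac{2|U\cap S|}{|U|+|S|}\le\frac{\log n}{\sqrt{|S|}}.\tag{2}$$

Put $\Delta=q_1-q_0$, and define
$$\mathrm{Grow}(U)=\Big\{i:\sum_{j\in U\setminus\{i\}}(A_{ij}-q_0)\ge\tfrac\Delta2\sqrt{|U|}\log n\Big\},\qquad \Phi(T)=\sum_{\{i,j\}\subseteq T}\Big(A_{ij}-\frac{q_0+q_1}2\Big).$$

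**Lemma 2.2.** (a) Conditionally on $S$ and a seed $U$ chosen independently of $A$ given $S$, we have $\mathrm{Grow}(U)=S$ whp. (b) Whp, $S$ is the unique maximizer of $\Phi$.

*Proof.* (a) The sum has mean $0$ for $i\notin S$. For $i\in S$ and large $n$, its mean is at least $\frac34\Delta\sqrt{|U|}\log n$. By Hoeffding's inequality, each node is misclassified with probability at most $\exp(-\Delta^2\log^2n/8)$.

(b) Let $u=|S\triangle T|\ge1$. The larger of the two sets has at least $u/2$ nodes outside the other. Hence $\Phi(S)-\Phi(T)$ is a sum of at least $u(|S|-1)/4$ independent terms, each with mean $\Delta/2$ and range $1$. The failure probability is at most $\sum_{u\ge1}n^u\exp(-\Delta^2u(|S|-1)/8)$. This is $o(1)$, since $|S|\ge k/2$ whp. ∎

By (b), exhaustive search succeeds for every $\beta>0$. The limits below are therefore computational.

### 2.3 Algorithm Details

The algorithm uses $W$ to list candidate seeds, and then uses $A$ to grow and compare them. The constants $\eta,c_2,c_3$ are fixed in Appendix C. Let $\varphi(z)=\Pr(|\mathcal N(0,1)-z|\le1)$.

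**Algorithm 1: `Seed-Scan`**

1. If $\beta>1/2$, list only the set of all nodes and go to Line 4.
2. If $\tau<\infty$, enumerate all attribute sets $R'$ with $|R'|\le2s$, and all $\mu'\in[-M,M]^{R'}$ on a grid of spacing $\eta$. For each choice, sort the nodes by the likelihood ratio of their rows under $(R',\mu')$, and list every prefix.
3. If $\tau=\infty$, put $t=\lceil c_3\Gamma\rceil$ and enumerate all tuples of distinct *anchor* nodes $i_0,\dots,i_{2t}$. For each tuple, set
$$R'=\Big\{j:\frac1t\sum_{l=1}^t(w_{i_{2l-1}j}-w_{i_{2l}j})^2\le1+\sigma^2\Big\}.$$
List the set of non-anchor nodes $i$ that satisfy
$$\sum_{j\in R'}\big(\mathbf 1\{|w_{ij}-w_{i_0j}|\le1\}-\varphi(w_{i_0j})\big)\ge c_2s/4.\tag{3}$$
4. Let $\hat S$ maximize $\Phi$ among the sets $\mathrm{Grow}(U)$ with $U$ listed.
5. Return $\hat S$ and the attributes whose sample variance on $\hat S$ is at most $(1+\sigma^2)/2$.

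### 2.4 Theoretical Analysis

Our assumption follows from Conjecture 1 in Luo and Zhang [14].

**Hypothesis 2.3 (Hypergraphic planted clique, HPC).** Fix any integer $d\ge2$ and any $\delta\in(0,1/2)$. Consider the $d$-uniform hypergraph on $N$ vertices whose hyperedges appear independently with probability $1/2$. Every polynomial-time test for whether a clique has been planted on $K=\lceil N^{1/2-\delta}\rceil$ uniformly random vertices has error probabilities summing to at least $1/2-o(1)$.

This is distinct from the recently refuted worst-case hyperclique hypothesis [15], which concerns cliques of constant size.

We first state the generic reduction. In an *independent-prior instance*, a $\mathrm{poly}(n)$-time sampler outputs side information $\Xi$ and probabilities $\pi_i$ for at most $n^{c_0}$ items. Given these, item $i$ joins a hidden set $X$ independently with probability $\pi_i$. Each pair of items carries $b$ bits. They all equal $1$ if both items are in $X$, and are independent fair coins otherwise.

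**Theorem 2.4.** Assume HPC. Fix $b,c_0$ and $\varepsilon>0$, and suppose $\|\pi\|_2^2\le n^{-\varepsilon}$ whp. Given $\Xi$, $\pi$ and the bits, any polynomial-time algorithm outputs a subset of $X$ of size at least $n^\varepsilon$ with probability $o(1)$.

*Proof.* See Appendix A. ∎

The norm condition is sharp up to the factor $n^\varepsilon$. Suppose $\|\pi\|_2^2\ge\log^4n$, and sort $\pi$ in decreasing order. Some prefix of length $h$ has sum at least $2\sqrt h\log n$, since otherwise $\pi_h^2\le4\log^2n/h$ for every $h$. That prefix is a seed for $X$ whp, so $\mathrm{Grow}$ recovers $X$.

**Theorem 2.5 (Lower bound).** Assume HPC, and suppose that either

- (i) $\beta<\beta^*$, or
- (ii) $\beta<1/2$ and $s^2\le pn^{-\varepsilon}$ for a fixed $\varepsilon>0$.

Then every polynomial-time algorithm outputs a seed with probability $o(1)$. In particular, its node F-measure is at most $n^{-\beta/2+o(1)}$ whp. This holds even if $\mu$ is revealed, and in case (i) even if $R$ is also revealed.

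*Proof.* See Appendix B. ∎

**Theorem 2.6 (Upper bound).** If $\beta>\beta^*$, then `Seed-Scan` returns exactly $(S,R)$ whp, in time $n^{O(\Gamma)}$. If $\beta>1/2$, its running time is $O(n^2+np)$.

*Proof.* See Appendix C. ∎

These two theorems leave the range in which $\Gamma\to\infty$ but $\Gamma=o(\log n)$. There we prove an unconditional bound for a restricted class of tests. A statistic has *coordinate degree* at most $\ell$ if it is a sum of square-integrable functions, each depending on at most $\ell$ entries of $(A,W)$ [16]. Write $\mathbb P$ for our model and $\mathbb Q$ for the model with no cluster.

**Theorem 2.7 (Cost of feature selection).** Suppose $\beta<1/2$ and $s^2=o(p\log n)$. There is $c>0$ such that, for large $n$, every $f$ of coordinate degree at most $c\,\Gamma\log n$ satisfies
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le n^{-c}\sqrt{\mathrm{Var}_{\mathbb Q}f}.$$

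*Proof.* See Appendix D. ∎

Recovery yields a test, because one can check the density of the output. Under the usual heuristic that degree $\ell$ corresponds to time roughly $e^\ell$, Theorem 2.7 matches the running time in Theorem 2.6. That heuristic has counterexamples [17], so this theorem is evidence of hardness and not a proof against all algorithms.

**Table 2: The cluster-size exponent for polynomial time.**

| Regime | Exponent | Lower bound |
|---|:-:|---|
| $s^2=\Omega(p\log n)$ | $\beta^*$ | HPC |
| $s^2\le pn^{-\varepsilon}$, or $\tau=0$ | $1/2$ | HPC |
| any $s^2=o(p\log n)$ | $1/2$ | low-degree tests |

**Remark 2 (Connections to existing methods).** The closest earlier work is that of Brennan and Bresler [18]. They conjecture hardness for several non-uniform clique priors, derive bipartite variants from a partite hypergraph assumption, and ask whether planted clique is robust to leakage. Theorem 2.4 gives a search version for all samplable product priors with polynomially small expected overlap, starting from HPC.

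Its proof uses their ideas of unfolding a hypergraph and guessing a few clique vertices, together with random tuples as in randomized graph products [19]. The new step is to match each tuple's length to $\pi_i$, so that $\|\pi\|_2$ controls collisions. On the algorithmic side, $\mathrm{Grow}$ is Kučera's degree test [4], and selecting attributes through sampled anchors is due to Procopiuc et al. [20]. Lemmas B.1 and C.1 are versions of known sparse-mixture calculations [10–12].

## 3 Example Applications

**The gain from using both sources.** Let $0<\tau<1/D_1$ and $p=O(s)$. The network alone needs $\beta\ge1/2$ in polynomial time, under HPC. The attributes alone need $\beta\ge1-\tau D_1$ for a non-vanishing F-measure, even with unlimited time (Lemma B.1). Since $D_a$ is nondecreasing in $a$,
$$\beta^*\le\tfrac12(1-\tau D_1).$$
Using both sources therefore beats each one by a polynomial factor. Theorem 2.7 indicates that the gain over the network alone disappears as soon as $p/s\to\infty$.

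**Other attribute models.** The same proofs apply to general row distributions.

**Theorem 3.1.** Suppose the rows of $W$ are independent given $S$, with known, efficiently samplable laws $P$ on $S$ and $Q$ off $S$. Suppose $L=dP/dQ$ is efficiently computable, and that
$$\psi(a)=\lim_{n\to\infty}\frac{\log\mathbb E_QL^a}{\log n}$$
is finite and differentiable on a neighborhood of $[1,2]$. Put $\beta^*=\max_{1\le a\le2}(a-1-\psi(a))/a$. Then $S$ is recoverable whp in polynomial time if $\beta>\beta^*$. Under HPC, if $\beta<\beta^*$, a polynomial-time algorithm finds a seed with probability $o(1)$.

*Proof.* For the upper bound, sort the nodes by $L$ and apply Lemmas C.1 and 2.2. The proof of Theorem 2.5(i) uses the row laws only through Lemma B.1, so it gives the lower bound. ∎

For one attribute with elevated mean $\sqrt{2r\log n}$, we have $\psi(a)=ra(a-1)$. The exponent is $1/2-r$ for $r\le1/4$, and $(1-\sqrt r)^2$ for $1/4\le r\le1$. Thus the Ingster–Donoho–Jin detection boundary [10, 11] is also the computational boundary for recovering a clique with Gaussian side information.

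**Ordinary planted clique.** A weaker bound needs no hypergraphs.

**Proposition 3.2.** Assume Hypothesis 2.3 for $d=2$, with edge probability $q_0/q_1$ in place of $1/2$. If $\beta<\frac12(1-\tau D_\infty)$, then any polynomial-time algorithm recovers $S$ with probability at most $1/2+o(1)$.

*Proof.* See Appendix E. ∎

Take $\sigma^2=0.001$ and means uniform on $[0,1]$. Then $D_1\approx3.12$, $D_2\approx3.27$ and $D_\infty\approx3.62$. The exponent $\beta^*$ is about $1/2-1.64\tau$ for small $\tau$, and it reaches zero at $\tau\approx0.32$. Proposition 3.2 determines it to within $\frac12(1-D_1/D_\infty)<0.07$.

## 4 Conclusions

Under HPC, coherent attributes lower the efficiently recoverable cluster size from $\sqrt n$ to $n^{\beta^*+o(1)}$ when $s^2=\Omega(p\log n)$. They give no polynomial gain when $s^2\le pn^{-\varepsilon}$. In the intermediate range, hardness between $\beta^*$ and $1/2$ is proved only for low-degree tests. We have not treated vanishing edge densities, and we do not know whether $\beta^*$ can be reached in nearly linear time.

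## A Proof of Theorem 2.4

We may assume $\varepsilon\le1$. Suppose an algorithm succeeds with probability at least $c>0$ for infinitely many $n$. Choose an integer $J\ge1$ with $(1-c)^J\le1/4$, and set
$$r=\lceil4c_0/\varepsilon\rceil+4,\quad d=2r+1,\quad\delta=\frac1{2r},\quad f=Jb\,r^4(2r)^{2r},\quad N=\lceil n^{\varepsilon/4}\rceil.$$
All of these except $N$ are constants.

We are given a $d$-uniform hypergraph on $N$ vertices. Fix a set $F$ of $f$ vertices, and put
$$\theta=\frac{K-f}{N-f}=\Theta(N^{-1/2-\delta}).$$
We run Steps 1–3 a total of $J$ times with fresh randomness, never reading a hyperedge twice.

**Step 1: Tuples.** Sample $(\Xi,\pi)$, and abort if $\|\pi\|_2^2>n^{-\varepsilon}$. Otherwise $\pi_i\le n^{-\varepsilon/2}\le\theta$ for large $n$. Let $r_i$ be the largest integer in $[1,r]$ with $\theta^{r_i}\ge\pi_i$.

Independently for each item $i$, draw a uniform tuple $T_i\in([N]\setminus F)^{r_i}$, and declare $i$ *active* with probability $\pi_i/\theta^{r_i}$.

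**Step 2: Collisions.** Let $n_h$ count the items with $r_i=h$. If $h<r$, each of them has $\pi_i>\theta^{h+1}$. Since $(h+1)(1+2\delta)\le h+2$,
$$n_h\le n^{-\varepsilon}\theta^{-2h-2}=O(n^{-\varepsilon}N^{h+2})=O(n^{-\varepsilon/2}N^h).$$
The same bound holds for $h=r$, because $n_r\le n^{c_0}\le n^{-\varepsilon}N^r$.

Abort if some tuple is assigned to more than $r$ items. By a union bound, this has probability at most
$$\sum_{h=1}^rN^h\Big(\frac{n_h}{(N-f)^h}\Big)^{r+1}=O\big(n^{\varepsilon r/4-\varepsilon(r+1)/2}\big)=o(1).$$

**Step 3: Bits.** A pair containing an inactive item receives fresh fair coins. For an active pair $\{i,j\}$, let $E$ be the set of vertices occurring in $T_i$ or $T_j$. Give the pair the indicators of $b$ unread hyperedges $E\cup F'$, where $F'\subseteq F$ and $|F'|=d-|E|$.

There are enough such hyperedges. At most $r(2r)^r$ tuples have all their entries in $E$, and each belongs to at most $r$ items. The $J$ runs therefore need at most $f$ hyperedges for $E$. Since $1\le d-|E|\le2r<f$, at least $f$ are available. Different sets $E$ use different hyperedges.

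**The resulting law.** Condition on a planted clique $C$, and suppose $F\subseteq C$. Let $X$ be the set of active items whose tuples lie in $C$. Given $(\Xi,\pi)$, the events $i\in X$ are independent, with probabilities $(\pi_i/\theta^{r_i})\theta^{r_i}=\pi_i$.

A hyperedge read for $\{i,j\}$ lies in $C$ exactly when $i,j\in X$. All other hyperedges read are independent fair coins. As aborts have probability $o(1)$, the $J$ outputs and their hidden sets are within total variation distance $o(1)$ of $J$ independent instances.

**The test.** Try every $F$, and every $n$ with $\lceil n^{\varepsilon/4}\rceil=N$. Run the algorithm on each instance, and collect the vertices in the tuples of the items it outputs. Accept if some run gives a clique with at least $\log^2N$ vertices. This takes polynomial time.

Without a planted clique, whp no such clique exists, because $N^u2^{-\binom ud}\to0$ for $u=\lceil\log^2N\rceil$.

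With a planted clique, take $F$ to be its first $f$ vertices. For infinitely many $N$, some run succeeds with probability at least $3/4-o(1)$. That run yields at least $n^\varepsilon/r$ distinct tuples inside $C$. If they cover $u$ vertices, then $ru^r\ge n^\varepsilon/r$, so $u\ge\log^2N$ and the test accepts. Its errors sum to at most $1/4+o(1)$, contradicting HPC. ∎

## B Proof of Theorem 2.5

**Notation.** For $\psi$ as in Theorem 3.1, put
$$g(a)=1-a(1-\beta)+\psi(a),\qquad\gamma=\min_{1\le a\le2}g(a).$$
Then $n\,\mathbb E_Q(\rho L)^a=n^{g(a)+o(1)}$. Also $g(a)/a=\beta-(a-1-\psi(a))/a$, so $\gamma$ has the sign of $\beta-\beta^*$.

In the coherent model with $\tau<\infty$, Chebyshev's inequality gives
$$\frac{|R|}{\log n}\to\tau,\qquad\frac1{\log n}\sum_{j\in R}\mu_j^2\to\tau m$$
in probability. To prove that an event holds whp, it therefore suffices to condition on an arbitrary sequence $(R,\mu)$ with these limits. Let $P,Q$ be the resulting row laws. Completing the square gives, for $a>0$,
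$$\mathbb E_QL^a=\prod_{j\in R}\sigma^{1-a}v_a^{-1/2}\exp\Big(\frac{a(a-1)\mu_j^2}{2v_a}\Big).$$
Hence $\psi(a)=\tau(a-1)D_a$, and the two definitions of $\beta^*$ agree.

**From bits to observations.** Choose an integer $b_0$ with $2^{b_0}\ge\chi$. Consider an edge or entry with planted law $P_e$ and background law $Q_e$. Read $b_0$ bits of the corresponding pair. If all equal $1$, sample from $P_e$. Otherwise sample, by rejection, from
$$\frac{Q_e-2^{-b_0}P_e}{1-2^{-b_0}},$$
which is a probability law by (1). The result has law $P_e$ if both items are hidden, and $Q_e$ otherwise. We use $b=2b_0$ bits per pair, which allows two independent observations.

**Case (i).** The items are the nodes. Sample $\Xi=(R,\mu,W)$ from its marginal law. Given $\Xi$, nodes belong to $S$ independently, with probabilities
$$\pi_i=\frac{\rho L(w_i)}{1-\rho+\rho L(w_i)}.\tag{4}$$
Since $\gamma<0$, Lemma B.1 and Markov's inequality give $\|\pi\|_2^2\le n^{\gamma/2}$ whp. Take $X=S$, and use the bits to generate two graphs $A,A'$ that are independent given $S$.

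**Case (ii).** The items are the nodes, with $\pi_i=k/n$, and the attributes, with $\pi_j=s/p$. Take $\Xi=\mu$ and $X=S\cup R$. Then $\|\pi\|_2^2=k^2/n+s^2/p\le n^{-\Omega(1)}$. Generate $A,A'$ from the node pairs, and $W$ from the node–attribute pairs.

In both cases $(S,R,\mu,A,W)$ has exactly the law of Section 2.1. Suppose an algorithm finds a seed $U$ with probability not tending to zero. By Lemma 2.2(a), applying $\mathrm{Grow}$ to $U$ in $A'$ then recovers $S\subseteq X$. Since $|S|\ge n^{\beta/2}$ whp, this contradicts Theorem 2.4. The F-measure bound follows from (2). ∎

**Lemma B.1.** The vector (4) satisfies $\mathbb E\|\pi\|_2^2\le n^{\gamma+o(1)}$. If $\beta<1-\psi'(1)$, every estimator that ignores $A$ has F-measure tending to zero in probability. In the coherent model, $\psi'(1)=\tau D_1$.

*Proof.* A row has density $1-\rho+\rho L$ with respect to $Q$. For $1\le a\le2$ and large $n$,
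$$\mathbb E\|\pi\|_2^2\le\mathbb E\sum_i\pi_i^a=n\,\mathbb E_Q\frac{(\rho L)^a}{(1-\rho+\rho L)^{a-1}}\le2n\,\mathbb E_Q(\rho L)^a.$$
Minimizing over $a$ gives the first claim.

For the second, $g(1)=\beta$ and $g'(1)<0$, so $\gamma<\beta$. For a nonempty $U$ computed without $A$, the Cauchy–Schwarz inequality gives
$$\mathbb E\frac{|U\cap S|}{\sqrt{|U|}}\le\mathbb E\|\pi\|_2=o(\sqrt k).$$
The F-measure is at most $|U\cap S|/\sqrt{|U||S|}$, and $|S|\ge k/2$ whp. ∎

## C Proof of Theorem 2.6

The list depends only on $W$. If it contains a seed, Lemma 2.2 gives $\hat S=S$ whp. By chi-square tail bounds, the variance test on $S$ misclassifies some attribute with probability at most $pe^{-\Omega(k)}+o(1)=o(1)$. It remains to find a seed in the list.

**The case $\beta>1/2$.** The set of all nodes is a seed whp, and Lines 4–5 take time $O(n^2+np)$. This covers $\tau=0$, where $\beta^*=1/2$.

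**The case $0<\tau<\infty$.** Whp $|R|\le2s$, so Line 2 considers $R'=R$ with some $\mu'$ within $\eta$ of $\mu$ in every coordinate. The corresponding likelihood ratio $L'$ satisfies
$$|\log L'(w_i)-\log L(w_i)|\le\frac\eta{\sigma^2}\sum_{j\in R}(|w_{ij}|+M).$$
By a Chernoff bound, whp the sum is $O(\log n)$ for all nodes simultaneously. Choose the constant $\eta$ so that the right side is at most $(\gamma/12)\log n$. Lemma C.1 then shows that some prefix is a seed.

The number of pairs $(R',\mu')$ is at most $(ep/s)^{2s}(2M/\eta+2)^{2s}$. This is $n^{O(\Gamma)}$, because $s=\Theta(\log n)$.

**The case $\tau=\infty$.** Take the anchors to be the first $2t+1$ nodes of $S$. They exist whp, since $t=O(\log n)$.

The statistic defining $R'$ is an average of $t$ independent squared centered Gaussians. Its mean is $2\sigma^2$ for $j\in R$ and $2$ otherwise. The threshold $1+\sigma^2$ lies strictly between these. So each attribute is misclassified with probability at most $e^{-c_1t}$, for some $c_1=c_1(\sigma)>0$. For large $c_3$, binomial concentration gives whp
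$$|R'\cap R|\ge s/2,\qquad|R'|\le2(s+pe^{-c_1t}).$$

Define
$$c_2=\Pr(|\mathcal N(0,2\sigma^2)|\le1)-\Pr(|\mathcal N(0,1+\sigma^2)|\le1)>0.$$
We have $s=o(s^2/\log n)$, $\Gamma\ge1$ and $pe^{-\Gamma}\le s^2/\log n$. A sufficiently large constant $c_3$ therefore ensures $|R'|\le c_2^2s^2/(64\log n)$.

Condition on $S,R,\mu$ and the rows $i_1,\dots,i_{2t}$. For a non-anchor $i$, the terms of (3) are independent and lie in $[-1,1]$. A term has mean zero unless $(i,j)\in S\times R$. In that case its mean is
$$\Pr(|\mathcal N(0,2\sigma^2)|\le1)-\Pr(|\mathcal N(\mu_j,1+\sigma^2)|\le1)\ge c_2.$$
By Hoeffding's inequality, $i$ is misclassified with probability at most $\exp(-(c_2s/4)^2/(2|R'|))\le n^{-2}$. Whp the listed set is thus $S$ without its anchors, which is a seed. There are at most $n^{2t+1}=n^{O(\Gamma)}$ anchor tuples. ∎

**Lemma C.1.** Suppose $\gamma>0$, and put $\zeta=\gamma/12$. Whp, for all scores $L_i'$ within a factor $n^\zeta$ of $L(w_i)$, some set of the form $\{i:L_i'\ge\lambda\}$ is a seed.

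*Proof.* Let $a$ minimize $g$ on $[1,2]$, and put $z=\min\{g'(a),0\}$. Either $g'(a)=0$, or $a=1$ and $g'(a)>0$, or $a=2$ and $g'(a)<0$. In every case $(a-1)g'(a)=z$. Take
$$U=\{i:\rho L_i'\ge n^{z-2\zeta}\}.$$

Let $P_a$ have density $L^a/\mathbb E_QL^a$ with respect to $Q$. Let $\mathcal B$ be the event $|\log L/\log n-\psi'(a)|\le\zeta$. Since $\psi$ is differentiable at $a$, Chernoff's bound gives $P_a(\mathcal B)\to1$. Changing measure,
$$kP(\mathcal B)\ge n^{\beta+\psi(a)-(a-1)(\psi'(a)+\zeta)-o(1)}\ge n^{\gamma-z-\zeta-o(1)}.$$
On $\mathcal B$ we have $\rho L\ge n^{g'(a)-\zeta}\ge n^{z-\zeta}$, so the node belongs to $U$. By binomial concentration, $x=|U\cap S|\ge n^{\gamma-z-2\zeta}$ whp.

Every node of $U$ has $\rho L\ge n^{z-3\zeta}$. The expected number of such nodes outside $S$ is at most
$$n\,\mathbb E_Q(\rho L)^a\,n^{-a(z-3\zeta)}\le n^{\gamma-2z+6\zeta+o(1)}.$$
Hence $y=|U\setminus S|\le n^{\gamma-2z+7\zeta}$ whp. It follows that
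$$\frac{x^2}{x+y}\ge\frac12\min\Big\{x,\frac{x^2}y\Big\}\ge\frac12n^{\gamma-11\zeta}\ge\log^2n.\qquad∎$$

## D Proof of Theorem 2.7

It suffices to prove the bound uniformly for fixed $\mu$. For an edge or entry $e$, put $\xi_e=dP_e/dQ_e-1$. Then $\mathbb E_{\mathbb Q}\xi_e=0$, and $\mathbb E_{\mathbb Q}\xi_e^2\le\chi$ by (1). Let $\mathcal E=\binom S2\cup(S\times R)$ be the set of planted positions. Expanding the likelihood ratio gives
$$\frac{d\mathbb P}{d\mathbb Q}=\sum_H\Pr(H\subseteq\mathcal E)\prod_{e\in H}\xi_e.$$
These products are mutually orthogonal. Those with $|H|>\ell$ are orthogonal to every $f$ of coordinate degree at most $\ell$. By Cauchy–Schwarz,
$$\frac{(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2}{\mathrm{Var}_{\mathbb Q}f}\le\sum_{1\le|H|\le\ell}\chi^{|H|}\Pr(H\subseteq\mathcal E)^2=\mathbb E\sum_{h=1}^\ell\chi^h\binom Zh.\tag{5}$$
Here $Z=\binom V2+VY$ is the overlap of two independent copies of $\mathcal E$. The variables $V\sim\mathrm{Bin}(n,k^2/n^2)$ and $Y\sim\mathrm{Bin}(p,s^2/p^2)$ are independent.

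Put $\varepsilon=1-2\beta$ and $G=\frac12\min\{\Gamma,\varepsilon\log n\}$. Since $\Gamma=O(\log n)$, we have $G=\Theta(\Gamma)$. Let $\ell\le\varepsilon G\log n/(4\chi)$.

The event $V=0$ contributes nothing to (5). Given $V=v\ge1$, set $z=G/v$. Then
$$\sum_{h=1}^\ell\chi^h\binom Zh\le\max\{1,\chi/z\}^\ell(1+z)^Z\le\exp\Big(\frac{\chi\ell v}G+\frac{Gv}2+GY\Big)\le n^{\varepsilon v/2}e^{GY}.$$
Because $\Gamma\to\infty$,
$$\log\mathbb Ee^{GY}\le\frac{s^2}pe^G\le\frac{e^{\Gamma/2}}{e^\Gamma-e}\log n=o(\log n).$$
Finally, $\Pr(V=v)\le(k^2/n)^v=n^{-\varepsilon v}$. So (5) is at most $n^{o(1)}\sum_{v\ge1}n^{-\varepsilon v/2}=n^{-\varepsilon/2+o(1)}$. ∎

## E Proof of Proposition 3.2

Choose $\varepsilon>0$ with $2\beta+3\varepsilon<1-\tau D_\infty$. Take a planted clique instance with
$$N=\lceil n^{2\beta+3\varepsilon}\rceil,\qquad K=\big\lceil N^{(\beta+\varepsilon)/(2\beta+3\varepsilon)}\big\rceil.$$
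Sample $(R,\mu,W)$ and compute (4). Whp $\sup L=n^{\tau D_\infty+o(1)}$, and hence every $\pi_i\le n^{-\beta-3\varepsilon}\le K/N$.

Activate node $i$ with probability $\pi_iN/K$. The expected number of active nodes is at most $kN/K=o(N)$. Assign them distinct uniformly random vertices, and keep each induced edge with probability $q_1$. Join every other pair of nodes with probability $q_0$.

For an urn with $N$ balls of two colors, the laws of $h$ draws with and without replacement are within total variation distance $4h/N$ [21]. The output is therefore within $o(1)$ of our model, with $S$ the set of nodes assigned to clique vertices.

Recovering $S$ exhibits a clique with at least $k/2$ vertices whp. An unplanted graph whp has none. Trying every $n$ that gives the same $N$, as in Appendix A, we obtain a test with type I error $o(1)$. The hypothesis then bounds the recovery probability by $1/2+o(1)$. ∎
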